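# Average accuracy of cross approximations of maximal volume and maximal projective volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross approximations of complex $N\times N$ matrices with Haar distributed singular vectors and arbitrary singular values are studied. The approximation of rank $r$ is built on an $m\times n$ submatrix of globally maximal $r$-projective volume, $r\le n\le m\le 2n$. Its mean squared Frobenius error is shown to exceed that of the truncated SVD by a factor of at most $1+\mathrm{poly}(r)/(\sqrt n\log(eN/n))$. For fixed $r$, $m=n$ and large $N/n$, this order is attained when $n=r$. It is also attained whenever $N\ge 2n$ and $n$ exceeds a large multiple of $\log^2(eN/n)$. Consequently, for fixed $r$ and exact maximizers, Osinsky's hypothesis on the average error holds below a threshold $n\asymp\log^2(eN/n)$ and fails above it.

*Keywords:* Low-rank approximations; Pseudoskeleton approximations; Maximum volume principle; Random matrices

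## 1. Introduction

The $r$-projective volume of a matrix $B$ is
$$\mathcal V(B)=\sigma_1(B)\cdots\sigma_r(B).$$
It is the ordinary volume if $B$ has $r$ rows or $r$ columns. The maximum volume principle recommends approximating $A$ by $C\hat A_r^+R$. Here $\hat A$ is an $m\times n$ submatrix of largest projective volume, $C$ and $R$ are the columns and rows of $A$ through $\hat A$, and $\hat A_r^+$ is the pseudoinverse of the best rank-$r$ approximation of $\hat A$.

The principle is well understood in the Chebyshev norm [2, 3, 4]. In the Frobenius norm it can lose a factor proportional to the size of $A$ [5], although other $r\times r$ submatrices always come within a factor $r+1$ of the truncated SVD $A_r$ [6, 7].

Osinsky [1] conjectured that such losses disappear on average. Let $A=U\Sigma V^*$, where $\Sigma$ is fixed and $U,V$ are independent Haar unitary matrices. His hypothesis is that
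$$\mathbb E\|A-C\hat A_r^+R\|_F\le\sqrt{\Big(1+\frac r{m-r+1}\Big)\Big(1+\frac r{n-r+1}\Big)}\;\|A-A_r\|_F\tag{1}$$
for every $\Sigma$. In particular, $O(r/\varepsilon)$ rows and columns would give the factor $1+\varepsilon$.

The closest result is due to Zamarashkin and Osinsky [8], who obtained this coefficient on average. Their rows and columns are selected from the leading singular vectors, so the selection does not depend on the orientation of $A-A_r$. When the volume is maximized in $A$ itself, this independence is lost. We treat that case, with no assumption on the decay of the singular values or on gaps between them.

Throughout, $A\in\mathbb C^{N\times N}$ is distributed as above, $\sigma_r>0$, and
$$1\le r\le n\le m\le\min(2n,N),\qquad \ell=\log(eN/n).$$
The submatrix $\hat A$ has maximal projective volume among all $m\times n$ submatrices of $A$. Ties are resolved in any measurable way.

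**Theorem 1.** *There is an absolute constant $p$ such that, for every $\Sigma$,*
$$\mathbb E\|A-C\hat A_r^+R\|_F^2\le\Big(1+\frac{(2r)^p}{\sqrt n\,\ell}\Big)\|A-A_r\|_F^2 .$$

**Theorem 2.** *Let $m=n$.*

1. *For every $r$ there are $c_r,K_r>0$ with the following property. If $N\ge2n$ and $n\ge K_r\ell^2$, then some $\Sigma$ of rank $r+1$ satisfies*
$$\mathbb E\|A-C\hat A_r^+R\|_F\ge\Big(1+\frac{c_r}{\sqrt n\,\ell}\Big)\|A-A_r\|_F .$$
*For $r=1$ the conditions $N\ge 2n$ and $n\ge K_1$ suffice.*
2. *There is an absolute $c>0$ such that, if $n\le cN$, the same inequality holds for some $\Sigma$ of rank $r+1$ with the factor $1+cr/(n\ell)$.*

Comparison with (1) gives a threshold.

**Corollary 1.** *If $n\le(2r)^{-2p}\ell^2$, then (1) holds for every $\Sigma$. If $m=n$, $N\ge2n$ and $n\ge K_r'\ell^2$ with a suitable $K_r'$, then (1) fails for some $\Sigma$.*

Two cases deserve mention.

- For the classical $r\times r$ skeleton with fixed $r$, the average error factor of the worst spectrum is $1+\Theta(1/\log N)$. The conjectured factor is $r+1$, but the true one tends to $1$ without any additional rows or columns.
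- For fixed $r$ and $N=2n$, the factor $1+\varepsilon$ for all spectra requires $n$ of order $\varepsilon^{-2}$, and this order suffices.

The proof of Theorem 1 rests on one observation. Rotating the singular vectors does not change the distribution of the maximal volume, and this volume is very sharply concentrated. So a fixed rotation can hardly increase the volume of the selected submatrix. We show that a large error would make one of a small list of rotations increase it.

Section 2 proves the concentration. Sections 3 and 4 prove Theorems 1 and 2. Two auxiliary probabilistic lemmas are proved in the Appendix.

### 1.1. Notations

We put
$$L=n\ell,\qquad\kappa=\frac1{\sqrt n\,\ell},\qquad \tau=\|A-A_r\|_F,\qquad F=A-C\hat A_r^+R,\qquad\Delta=\|F\|_F^2-\tau^2\ge0 .$$
Note that $\log(eN)\le L\le N$ and $1/L\le\kappa\le1$.

The spectral norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. The letter $c$ and the symbol $O(\cdot)$ refer to absolute constants, except in Section 4 and Appendix A.2. The letter $K$ denotes a number between $1$ and $(2r)^{O(1)}$, which may change from line to line, and $x\lesssim y$ means $x\le Ky$.

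Let $E_j$ be the projector onto the first $j$ coordinates and $\Sigma_{>j}=\Sigma(I-E_j)$. For a diagonal matrix $D$, put
$$[D]=\|D\|+\|D\|_F/\sqrt L .$$

Let $\mathcal I,\mathcal J$ be the row and column indices of $\hat A$. Let $P,Q\in\mathbb C^{N\times r}$ contain its leading left and right singular vectors, padded with zeros. Then $P^*AQ=\hat\Sigma=\mathrm{diag}(\hat\sigma_1,\dots,\hat\sigma_r)$. Define
$$\Gamma=Q\hat\Sigma^{-1}P^*,\qquad\Pi=A\Gamma,\qquad\Pi'=\Gamma A,\qquad W=V^*\Gamma U .$$
The matrices $\Pi,\Pi'$ are oblique projectors of rank $r$, and
$$F=(I-\Pi)A=A(I-\Pi'),\qquad P^*F=0,\qquad FQ=0,\qquad U^*FV=\Sigma-\Sigma W\Sigma .$$
Every statement about rows has a counterpart for columns, obtained by passing to $A^*$. We prove only one of each pair.

### 1.2. Properties of extreme submatrices

**Lemma 1** ([3]; see [1, Lemma 1]). *Let $B=[\hat B\;\;b]$ have $n+1$ columns, and let $\hat B$ have the largest, nonzero, projective volume among its $n$-column submatrices. Then*
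$$\mathcal V(B)\le\mathcal V(\hat B)\sqrt{\frac{n+1}{n-r+1}},\qquad|\hat B_r^+b|^2\le\frac r{n-r+1}.$$

Put $k=\lceil(n-r+1)/r\rceil$. Since $n-r+1\ge n/r$, we have $n/r^2\le k\le n$.

**Lemma 2.** *The following hold for every $U,V$.*

1. *Any $n$ rows of $\Pi$, and any $n$ columns of $\Pi'$, form a matrix of norm $\lesssim1$. Also $\|\Pi\|_F^2,\|\Pi'\|_F^2\le2r^2N/n$.*
2. *If unit vectors $a,b$ have at most $k$ nonzero entries, then $|a^*Fb|\lesssim\hat\sigma_r$.*
3. $\|F\|_F\lesssim N\sigma_{r+1}$.

*Proof.* The rows of $\Pi$ indexed by $\mathcal I$ are those of $PP^*$. By Lemma 1, every other row has squared norm at most $r^2/n$. This gives item 1.

Put $a'=(I-\Pi)^*a$ and $b'=(I-\Pi')b$. These vectors have norms $\lesssim1$. They are supported on $\mathcal I\cup\operatorname{supp}a$ and $\mathcal J\cup\operatorname{supp}b$, and
$$[P\;\;a']^*A\,[Q\;\;b']=\mathrm{diag}(\hat\Sigma,\;a^*Fb).\tag{2}$$
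Applying Lemma 1 repeatedly, we see that a submatrix with at most $k$ additional rows and $k$ additional columns has projective volume at most
$$\mathcal V(\hat A)\prod_{j=1}^k\Big(1+\frac r{n-r+j}\Big)\le e(r+1)\mathcal V(\hat A).$$
Delete the last columns of $P$ and $Q$ in (2) and take determinants. This gives $\hat\sigma_1\cdots\hat\sigma_{r-1}|a^*Fb|\lesssim\mathcal V(\hat A)$, which is item 2.

The smallest singular value in (2) is $\lesssim\sigma_{r+1}$. Together with item 2, this shows $|a^*Fb|\lesssim\sigma_{r+1}$. Coordinate vectors $a,b$ now give item 3. ∎

## 2. Rotations of the singular vectors

### 2.1. Estimates that hold for all submatrices at once

The next lemma does not involve the selection of $\hat A$. It is proved in Appendix A.1.

**Lemma 3.** *There are events $\mathcal G_1,\mathcal G_2$, each of probability at least $1-e^{-10L}$, with the following properties.*

1. *On $\mathcal G_1$, let $w$ be a linear combination of the first $r$ columns of $U$ and at most $3n$ columns of $A$. Then some $n$ entries of $w$ have sum of squared moduli at least $c(L/N)|w|^2$. The same holds for $V$ and $A^*$. Moreover, $\mathbb P(\mathcal G_1^c)\le e^{-c\sqrt{Nn}}$.*
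2. *On $\mathcal G_2$, let $D$ be any of the matrices $E_j,\Sigma_{>j}$, and let $a,b$ be unit vectors with at most $2n$ nonzero entries. Then*
$$|DU^*a|,\ |DV^*b|=O\big(\sqrt{L/N}\,[D]\big),\qquad|a^*UDV^*b|=O\big((L/N)[D]\big).$$

Put $\mathcal G=\mathcal G_1\cap\mathcal G_2$.

**Lemma 4.** *On $\mathcal G_1$ we have $\|\Pi\|,\|\Pi'\|\lesssim\sqrt{N/L}$. On $\mathcal G$, for $D$ as in Lemma 3,*
$$\|\Sigma WD\|,\ \|DW\Sigma\|\lesssim[D],\qquad\hat\sigma_r\gtrsim\sigma_rL/N,\tag{3}$$
$$\|F\|\lesssim\sigma_r+\tau/\sqrt L,\qquad\Delta\lesssim\sigma_r^2+\tau^2/L.\tag{4}$$

*Proof.* A vector $\Pi z$ is a combination of $n$ columns of $A$, and any $n$ of its entries have norm $\lesssim|z|$. So Lemma 3 bounds $\|\Pi\|$. Only the columns of $\Pi$ indexed by $\mathcal I$ are nonzero. Hence
$$\|\Sigma WD\|=\|\Pi UD\|\le\|\Pi\|\,\|(UD)_{\mathcal I,:}\|\lesssim[D].$$

Let $b$ be a unit vector with at most $k$ nonzero entries. Then $Fb$ is a combination of at most $2n$ columns of $A$, and its $k$ largest entries have norm $\gtrsim\sqrt{L/N}\,|Fb|$. Lemma 2 gives $|Fb|\lesssim\sqrt{N/L}\,\hat\sigma_r$.

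Let $U_1,V_1$ be the first $r$ columns of $U,V$, and let $u$ be a unit vector in the range of $U_1$. Any $k$ entries of $F^*u$ have norm $\lesssim\sqrt{N/L}\,\hat\sigma_r$, by the bound just proved. Also, $F^*u$ is a combination of the columns of $V_1$ and $m$ columns of $A^*$. A second use of Lemma 3 gives
$$\|U_1^*F\|,\ \|FV_1\|\lesssim(N/L)\hat\sigma_r.\tag{5}$$
Now $U_1^*A=U_1^*F+U_1^*\Pi(P\hat\Sigma Q^*)\Pi'$. Taking the $r$-th singular value gives $\sigma_r\lesssim(N/L)\hat\sigma_r$.

In the other direction, Lemma 3 with $D=\Sigma_{>r-1}$ gives $(N/L)\hat\sigma_r\lesssim\sigma_r+\tau/\sqrt L$. The matrix $B=U^*FV-\Sigma_{>r}$ has rank at most $2r$. Its first $r$ rows and columns are bounded by (5), and its remaining block is a block of $-\Sigma W\Sigma_{>r}$. Thus $\|B\|\lesssim\sigma_r+\tau/\sqrt L$. Since $\Delta\le4r\sigma_{r+1}\|B\|+2r\|B\|^2$, we obtain (4). ∎

### 2.2. The maximal volume hardly fluctuates

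Let $\Phi(U,V)=\log\mathcal V(\hat A)$. This is a Lipschitz function on $\mathrm U(N)^2$.

We use two published results. First, $\mathrm U(N)^2$ with the Hilbert–Schmidt metric satisfies a logarithmic Sobolev inequality with constant $O(1/N)$ [11, Theorem 15]. Second, let $\partial_\alpha$ be the derivatives along an orthonormal basis of right-invariant vector fields. They commute with the heat semigroup. Therefore Talagrand's inequality [9], in the form of Cordero-Erausquin and Ledoux [10, Theorem 1], gives
$$\operatorname{Var}h\le\frac{O(1)}N\sum_\alpha\frac{\|\partial_\alpha h\|_{L^2}^2}{1+\log(\|\partial_\alpha h\|_{L^2}/\|\partial_\alpha h\|_{L^1})}\tag{6}$$
for Lipschitz $h$. The passage from (6) to exponential tails below follows a known scheme [12, 13].

**Lemma 5.** *For $x\ge0$,* $\ \mathbb P(|\Phi-\mathbb E\Phi|\ge x)=O(e^{-x/(K\kappa)})$.

*Proof.* Take the fields $U\mapsto e^{u\Xi}U$ and $V\mapsto e^{u\Xi}V$, where $\Xi$ is one of
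$$(e_ie_j^*-e_je_i^*)/\sqrt2,\qquad \mathrm i(e_ie_j^*+e_je_i^*)/\sqrt2,\qquad \mathrm ie_je_j^* .$$
The function $\log|\det(P^*e^{u\Xi}AQ)|$ is a lower bound for $\Phi(e^{u\Xi}U,V)$, with equality at $u=0$. So wherever $\Phi$ is differentiable, its derivative along this field is $\operatorname{Re}\operatorname{tr}(\Xi\Pi)$.

This derivative vanishes unless an index of $\Xi$ lies in $\mathcal I$. Since $\Phi$ is invariant under permutations of rows and columns, $\mathbb P(\partial_\alpha\Phi\ne0)\le4n/N$ for every $\alpha$. By Cauchy–Schwarz, the denominators in (6) are at least $c\ell$ whenever $h$ is a smooth function of $\Phi$.

Also $|\nabla\Phi|^2\le\|\Pi\|_F^2+\|\Pi'\|_F^2$. This is at most $4r^2N/n$ everywhere, and it is $\lesssim N/L$ on $\mathcal G_1$.

Put $M(\lambda)=\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\ge1$, and let $|\lambda|\le1/(r\kappa)$. The logarithmic Sobolev inequality gives $M(2\lambda)\le e^{O(\lambda^2r^2/n)}\le e^{O(\ell^2)}$. Since $\sqrt{Nn}\ge e^{(\ell-1)/2}$, it follows that $M(2\lambda)^{1/2}\mathbb P(\mathcal G_1^c)^{1/2}=O(1/\ell)$. Apply (6) to $e^{\lambda(\Phi-\mathbb E\Phi)/2}$:
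$$M(\lambda)-M(\lambda/2)^2\lesssim\frac{\lambda^2}{N\ell}\Big(\frac NL M(\lambda)+\frac N{n\ell}\Big)\lesssim\lambda^2\kappa^2M(\lambda).$$
Iterating this inequality, we get
$$M(\lambda)\le\prod_{j\ge0}(1-K\lambda^2\kappa^24^{-j})^{-2^j}=O(1)$$
when $K\lambda^2\kappa^2\le1/2$. Markov's inequality finishes the proof. ∎

Define $f(B)=\det(P^*UBV^*Q)$. Here $P,Q$ are always those selected for the original matrix, so $f(\Sigma)=e^\Phi$.

For fixed unitary $R_1,R_2$, the variable $\Phi(UR_1,VR_2^*)$ has the same distribution as $\Phi$, and it is at least $\log|f(R_1\Sigma R_2)|$. Lemma 5 therefore gives our main tool:
$$\mathbb P\big(|f(R_1\Sigma R_2)|\ge e^xf(\Sigma)\big)=O(e^{-x/(K\kappa)}).\tag{7}$$

### 2.3. The projectors are almost Hermitian on small blocks

Put $s=\min(N,r+\lceil1/\kappa\rceil)\le3L$, so that $[E_s]=O(1)$. Let
$$S=\Sigma W-(\Sigma W)^*,\qquad S'=W\Sigma-(W\Sigma)^* .$$

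**Lemma 6.** *For $j\le s$,* $\ \mathbb E\big[(\|E_jSE_j\|^2+\|E_jS'E_j\|^2)\mathbf 1_{\mathcal G}\big]\lesssim\kappa j$.

*Proof.* Fix a unit vector $z=E_jz$ and put $w=z^*\Sigma Wz$. By (3), $|w|\le b$ on $\mathcal G$ for a fixed number $1\le b\lesssim1$. The matrix $R_1=I+(e^{\mathrm i\theta}-1)zz^*$ is unitary, and
$$f(R_1\Sigma)/f(\Sigma)=1+(e^{\mathrm i\theta}-1)w .$$
If $|\operatorname{Im}w|\ge x$, then for one of the two values $\theta=\pm x/(2b)$ the real part of this ratio is at least $1+x^2/(4b)$. As $|z^*Sz|=2|\operatorname{Im}w|$, inequality (7) gives
$$\mathbb P(\mathcal G,\ |z^*Sz|\ge x)=O(e^{-x^2/(K\kappa)}).$$
The norm of the skew-Hermitian matrix $E_jSE_j$ is at most twice the maximum of $|z^*Sz|$ over a $1/4$-net with $9^{2j}$ points. A union bound and integration give the result. ∎

## 3. Upper bound

We prove Theorem 1 in the form $\mathbb E\Delta\lesssim\kappa\tau^2$. By item 3 of Lemma 2, the complement of $\mathcal G$ contributes $\lesssim N^2e^{-10L}\tau^2\lesssim\kappa\tau^2$. In the rest of this section we work on $\mathcal G$, and all expectations include the factor $\mathbf 1_{\mathcal G}$.

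Normalize $\sigma_r=1$. Let $0<\beta<1$ be a threshold with $1/\beta\lesssim1$, to be fixed in Section 3.1. If $\kappa\tau^2>\beta^2$, then (4) already gives $\Delta\lesssim\kappa\tau^2$. So assume $\kappa\tau^2\le\beta^2$.

Let $t$ be the number of singular values greater than $\beta$. Then $t-r\le\tau^2/\beta^2\le1/\kappa$, and therefore
$$r\le t\le s,\qquad[\Sigma_{>t}]\le2\beta,\qquad[\Sigma_{>s}]\le2\tau\sqrt\kappa,\qquad t\lesssim\tau^2\ \text{ if }t>r.\tag{8}$$
The subscript $h$ refers to the indices $1,\dots,t$, and the subscript $\mathrm{mid}$ to the indices $t+1,\dots,s$.

### 3.1. Choice of bases

Until $\beta$ is fixed, no constant depends on it. Let $P_h,Q_h$ be the first $t$ rows of $U^*P$ and $V^*Q$. Lemma 3 gives
$$\|P_h\|,\ \|Q_h\|=O(\sqrt{L/N}),\qquad\|\hat\Sigma-P_h^*\Sigma_hQ_h\|=O(\beta L/N).$$
By (3), for small $\beta$ the matrix $P_h^*(\Sigma_hQ_h\hat\Sigma^{-1})$ is within $1/2$ of the identity. The factor in parentheses is a block of $U^*\Pi P$, so its norm is $\lesssim\sqrt{N/L}$. Hence the smallest singular value of $P_h$ is $\gtrsim\sqrt{L/N}$, and the same holds for $Q_h$.

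Define
$$X=U^*P(P_h^*P_h)^{-1/2},\qquad Y=V^*Q(Q_h^*Q_h)^{-1/2},\qquad Z=X^*\Sigma Y .$$
The blocks $X_h,Y_h$ have orthonormal columns. We have $W=YZ^{-1}X^*$ and $f(B)/f(\Sigma)=\det(X^*BY)/\det Z$. Lemmas 3 and 4 give
$$\|DX\|,\ \|DY\|,\ \|X^*DY\|\lesssim[D],\qquad\|Z^{-1}\|,\ \|\Sigma_hY_hZ^{-1}\|,\ \|Z^{-1}X_h^*\Sigma_h\|\lesssim1.\tag{9}$$
For example, $\Sigma_hY_hZ^{-1}=(\Sigma W)_{hh}X_h$.

Write $Z=Z_h+\mathcal N$, where $Z_h=X_h^*\Sigma_hY_h$ and $\mathcal N=X^*\Sigma_{>t}Y$. By (8) and (9), $\|\mathcal N\|\lesssim\beta$. We now fix $\beta$ so small that
$$\|\mathcal N\|\le\frac1{2r},\qquad\|\mathcal N\|\,\|Z^{-1}\|\le\frac12,\qquad\beta\|Z^{-1}\|\le\frac14 .$$
Then $Z_hZ^{-1}=I-\mathcal NZ^{-1}$ has an inverse of norm at most $2$, and $\|Z_h^{-1}\|\lesssim1$.

### 3.2. Small singular values contribute little

Put
$$\mu=\|\Sigma_{>t}X\|+\|\Sigma_{>t}Y\|+\tau\sqrt\kappa,\qquad\delta=\|S_{hh}\|+\|S'_{hh}\| .$$
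By (9), $\mu\lesssim1$. Splitting $\mathcal N$ at the index $s$ also gives $\|\mathcal N\|\lesssim\mu$. We claim that
$$\mathbb E\mu^2\lesssim\kappa\tau^2,\qquad\mathbb E\delta^2\lesssim\kappa t.\tag{10}$$
The second estimate is Lemma 6.

For the first, the indices above $s$ contribute $\lesssim\tau\sqrt\kappa$ to $\mu$, by (8) and (9). For the middle indices we use the identity
$$X_h^*S_{h,\mathrm{mid}}=Z_hZ^{-1}X_{\mathrm{mid}}^*-Z^{-*}Y_{\mathrm{mid}}^*\Sigma_{\mathrm{mid}} .$$
Multiplying it on the right by $\Sigma_{\mathrm{mid}}$, we obtain
$$\|\Sigma_{\mathrm{mid}}X_{\mathrm{mid}}\|\le2\|S_{h,\mathrm{mid}}\Sigma_{\mathrm{mid}}\|+\tfrac12\|\Sigma_{\mathrm{mid}}Y_{\mathrm{mid}}\| .$$
The same holds with $X,Y$ exchanged and $S'$ in place of $S$. After adding the two inequalities, it remains to bound $S_{h,\mathrm{mid}}\Sigma_{\mathrm{mid}}$ and its counterpart.

Split the middle indices into groups $(2^it,2^{i+1}t]$. Lemma 6 gives
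$$\mathbb E\|S_{h,\mathrm{mid}}\Sigma_{\mathrm{mid}}\|^2\lesssim\kappa\sum_{i\ge0}2^it\,\sigma_{2^it+1}^2\lesssim\kappa\tau^2 .$$
Indeed, the term $i=0$ is at most $r\tau^2$, and each later term is at most twice the sum of $\sigma_j^2$ over the preceding group. This proves (10).

Now split $U^*FV=\Sigma-\Sigma YZ^{-1}X^*\Sigma$ into four blocks at the index $t$. By (9), the off-diagonal blocks have rank at most $r$ and norm $\lesssim\mu$. The lower right block differs from that of $\Sigma$ by a matrix of rank at most $r$ and norm $\lesssim\mu^2$. Denoting the upper left block by $F_h$, we get
$$\Delta\le\|F_h\|_F^2-\sum_{r<j\le t}\sigma_j^2+K\mu^2,\qquad \|X_h^*F_h\|=\|\mathcal NZ^{-1}X_h^*\Sigma_h\|\lesssim\mu.\tag{11}$$
If $t=r$, then $X_h$ is unitary, so $\Delta\lesssim\mu^2$ and the theorem follows. From now on $t>r$.

### 3.3. The error in terms of minors

Write $\Sigma_hY_hZ_h^{-1}=X_h+\Theta$, where $X_h^*\Theta=0$. Then
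$$\Theta=(I-X_hX_h^*)S_{hh}X_h(I-\mathcal NZ^{-1})^{-1},\qquad\text{so}\qquad\|\Theta\|\le2\delta .$$
Let $\mathcal P$ be the orthogonal projector onto the range of $\Sigma_hY_h$. We have $(I-\mathcal P)F_h=(I-\mathcal P)\Sigma_h$ and $\|\mathcal P(I-X_hX_h^*)\|\le2\delta$. Also $\|F_h\|\lesssim1$ by (4). Thus (11) gives
$$\Delta\le\Delta_1+K(\mu^2+\delta^2),\qquad\Delta_1=\|(I-\mathcal P)\Sigma_h\|_F^2-\sum_{r<j\le t}\sigma_j^2.\tag{12}$$

Let $x,y$ be the vectors of $r\times r$ minors of $X_h,Y_h$. They are unit vectors indexed by the $r$-subsets $T\subset\{1,\dots,t\}$. Put $T_0=\{1,\dots,r\}$ and
$$\sigma_T=\prod_{j\in T}\sigma_j,\qquad w_T=\sigma_T/\sigma_{T_0},\qquad d_T=1-w_T,\qquad|x|_d^2=\sum_Td_T|x_T|^2 .$$
We regard $w$ and $d$ as diagonal operators. The number $|x|_d^2$ measures how far the range of $X_h$ is from the leading singular subspace. A direction counts for less when its singular value is close to $\sigma_r$.

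Multiplying $Y$ by a scalar of modulus one, we may assume that
$$\omega=x^*wy=\det Z_h/\sigma_{T_0}>0 .$$
Then
$$|x-y|\lesssim\delta.\tag{13}$$
This is trivial if $\delta>1/r$. Otherwise, the minors of $X_h+\Theta$ form the vector $wy/\omega$. Its squared distance from $x$ is $\det(I+\Theta^*\Theta)-1\lesssim\delta^2$. So $|wy-\omega x|\lesssim\delta\omega$, and similarly $|wx-\omega y|\lesssim\delta\omega$. Subtraction gives $|(w+\omega)(y-x)|\lesssim\delta\omega$. Since $w\ge0$, this proves (13).

By the Cauchy–Binet formula, $\mathcal P_{jj}$ is the probability that $j\in T$ when $T$ is drawn with weight $w_T^2|y_T|^2$. Hence
$$\Delta_1=\frac{\sum_Tw_T^2|y_T|^2\big(\sum_{i\in T_0\setminus T}\sigma_i^2-\sum_{j\in T\setminus T_0}\sigma_j^2\big)}{\sum_Tw_T^2|y_T|^2}.$$
Pair the indices $i\in T_0\setminus T$ with the indices $j\in T\setminus T_0$. For each pair, $w_T\le\sigma_j/\sigma_i$ and $\sigma_j\le1$, so $w_T^2(\sigma_i^2-\sigma_j^2)\le2d_T$. The denominator is at least $1-2|y|_d^2$.

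Therefore $\Delta_1\le4r|y|_d^2$ when $|y|_d^2\le1/4$. When $|y|_d^2>1/4$, inequality (4) gives $\Delta\lesssim1\lesssim|y|_d^2$. In both cases, (12) and (13) yield
$$\Delta\lesssim|x|_d^2+\mu^2+\delta^2.\tag{14}$$

### 3.4. A wrong subspace can be improved by a rotation

It remains to estimate $|x|_d^2$. The next lemma provides a list of rotations whose size does not depend on the required accuracy.

**Lemma 7.** *There is $K_0\lesssim1$ such that, for every $0<\eta\le1$, there is a deterministic list of at most $e^{K_0t}$ unitary matrices with the following property. If*
$$\eta/2<|x|_d^2\le\eta,\qquad\mu+\delta\le\sqrt\eta/K_0,$$
*then $|f(R_1\Sigma R_1^*)|\ge(1+\eta/8)f(\Sigma)$ for some $R_1$ in the list.*

*Proof.* **The list.** Put $\rho_j=1-1/\sigma_j$ for $j\le r$ and $\rho_j=1-\sigma_j$ for $r<j\le t$. For a $t\times t$ matrix $B$, let
$$\|B\|_\rho=\|\mathrm{diag}(\rho)^{1/2}B\|_F .$$
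Since $w_T=\prod_{j\in T\triangle T_0}(1-\rho_j)$, the quantity
$$\alpha(X_h)=\sum_T|x_T|^2\sum_{j\in T\triangle T_0}\rho_j=\sum_{j\le r}\rho_j\big(1-|X_{j,:}|^2\big)+\sum_{r<j\le t}\rho_j|X_{j,:}|^2$$
satisfies $|x|_d^2\le\alpha(X_h)\le2r|x|_d^2$. If a frame spans the first $r$ columns of a unitary matrix $B$, its value of $\alpha$ is at most $\|B-I\|_\rho^2$.

By the CS decomposition, $X_h$ spans the first $r$ columns of some $e^\Omega$. Here $\Omega$ is skew-Hermitian, its diagonal blocks of sizes $r$ and $t-r$ vanish, and $\|\Omega\|\le\pi/2$. With $|\Omega|=(\Omega^*\Omega)^{1/2}$,
$$\alpha(X_h)=\operatorname{tr}\big(\mathrm{diag}(\rho)\sin^2|\Omega|\big)\ge\frac4{\pi^2}\|\Omega\|_\rho^2 .$$
Thus $\|\Omega\|_\rho^2\le5r\eta$ and $\|\Omega\|_F^2\le5r$.

These matrices $\Omega$ lie in a real linear space of dimension $2r(t-r)$. Choose a $1/(12\sqrt r)$-net of them in the norm $(\|\cdot\|_\rho^2/\eta+\|\cdot\|_F^2)^{1/2}$. It can be taken with at most $e^{Kt}$ points $\Omega'$. Our list consists of the matrices $e^{\Omega'}$, extended by the identity.

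Let $\Omega'$ be the point of the net closest to $\Omega$. From
$$e^{-\Omega'}e^\Omega-I=\int_0^1e^{-u\Omega'}(\Omega-\Omega')e^{u\Omega}\,du,\qquad\|e^{-u\Omega'}-I\|_\rho\le\|\Omega'\|_\rho,$$
we get
$$\|e^{-\Omega'}e^\Omega-I\|_\rho\le\|\Omega-\Omega'\|_\rho+\|\Omega'\|_\rho\|\Omega-\Omega'\|\le\sqrt{\eta/8}.$$
Hence the minors $\tilde x,\tilde y$ of $e^{-\Omega'}X_h,\ e^{-\Omega'}Y_h$ satisfy $|\tilde x|_d^2\le\eta/8$. They also satisfy $\tilde x^*\tilde y=x^*y$ and $|\tilde x-\tilde y|=|x-y|$.

**The gain without $\mathcal N$.** Define
$$q(u,z)=\det\big(X_h^*e^{u\Omega'}\Sigma_he^{-u\Omega'}Y_h+z\mathcal N\big)/\sigma_{T_0}.$$
The ratio that we need is $q(1,1)/q(0,1)$. We have
$$q(1,0)-q(0,0)=x^*dy-\tilde x^*d\tilde y .$$
By (13), this differs by at most $K\delta\sqrt\eta$ from the real number $\gamma=|x|_d^2-|\tilde x|_d^2\ge3\eta/8$.

**The influence of $\mathcal N$.** For $i\le r<j$ we have $1-\sigma_j/\sigma_i\le\rho_i+\rho_j$. Treating the two off-diagonal blocks separately, we can therefore write
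$$\Omega'\Sigma_h-\Sigma_h\Omega'=\Sigma_hB_1+B_2\Sigma_h,\qquad\|B_1\|,\|B_2\|\le2\|\Omega'\|_\rho\lesssim\sqrt\eta .$$
In the definition of $q$, replace $\Sigma_h$ by $(I+\zeta B_2)\Sigma_h(I+\zeta B_1)$. The derivative of the result in $\zeta$ at zero is $\partial_uq$.

Let $\zeta,z$ be complex, with $|\zeta|\,\|B_1\|$, $|\zeta|\,\|B_2\|$ and $|z|\,\|\mathcal N\|$ at most $1/r$. Then the $j$-th singular value of the matrix under the determinant is at most $(1+1/r)^3\sigma_j$, because $\sigma_j\ge1$ for $j\le r$. So the modified function is bounded by $e^3$.

Recall that $\|\mathcal N\|\le1/(2r)$. Cauchy's estimate gives
$$|\partial_u\partial_zq|\lesssim\|\mathcal N\|\sqrt\eta\lesssim\mu\sqrt\eta\qquad\text{on }[0,1]^2 .$$

**Conclusion.** We have shown that
$$|q(1,1)-q(0,1)-\gamma|\lesssim(\mu+\delta)\sqrt\eta .$$
Moreover, $q(0,1)=\omega\det(I+Z_h^{-1}\mathcal N)$ with $0<\omega\le1$. For large $K_0$, the last error is at most $\eta/16$, the argument of $q(0,1)$ is at most $1/10$ in absolute value, and $|q(0,1)|\le2$. Then $|q(1,1)|\ge|q(0,1)|+\eta/4$, which proves the lemma. ∎

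By (7) and a union bound, the event in Lemma 7 has probability $O(e^{K_0t-\eta/(K\kappa)})$. Sum over the dyadic values of $\eta$ exceeding $2K_0K\kappa t$. Outside all these events, $|x|_d^2\lesssim\kappa t+\mu^2+\delta^2$. Therefore
$$\mathbb E|x|_d^2\lesssim\kappa t+\mathbb E(\mu^2+\delta^2).$$
Now (14), (10) and the last inequality in (8) give $\mathbb E\Delta\lesssim\kappa\tau^2$. Theorem 1 is proved. ∎

## 4. Lower bounds

In this section $m=n$ and $A$ has rank $r+1$. We keep only the first $r+1$ columns of $U$ and $V$, and regard $\Sigma$ as a matrix of order $r+1$.

Constants may depend on $r$ in Section 4.1 and Appendix A.2. We write $O_{\mathbb P}(x)$ for a variable that, for each $\epsilon>0$ and all large $n$, is at most $K(r,\epsilon)x$ in absolute value with probability $1-\epsilon$, uniformly in $N\ge2n$.

### 4.1. Two close singular values are hard to tell apart

For a unit vector $v\in\mathbb C^{r+1}$, let $X(v)$ be an orthonormal basis of $v^\perp$. Put
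$$H(v)=\max_{|\mathcal I|=n}\mathcal V\big(U_{\mathcal I,:}X(v)\big),$$
and define $H'(v)$ in the same way from $V$. Let $v_\theta=\cos\theta\,e_{r+1}+\sin\theta\,e_r$. The next lemma is proved in Appendix A.2.

**Lemma 8.** *Under the assumptions of item 1 of Theorem 2, with $K_r$ large enough, the following hold.*

1. *$H(v)^{-1}=O_{\mathbb P}\big((N/L)^{r/2}\big)$ for each fixed $v$.*
2. *For $\varphi\le1/2$,* $\ \sup_{\sin\angle(v,v_0)\le\varphi}\log\big(H(v)/H(v_0)\big)=O_{\mathbb P}(\varphi/\sqrt L)$.
3. *There are a deterministic $\theta\le\ell^{-1/2}$ and a constant $c_0=c_0(r)>0$ such that*
$$\mathbb P\big(\log(H(v_\theta)/H(v_0))\ge c_0\kappa\big)\ge c_0 .$$

*Proof of Theorem 2, item 1.* Let $c_1>0$ be a small constant depending on $r$, and put
$$g=c_1/\sqrt n,\qquad\varphi=c_1/\sqrt\ell,\qquad\Sigma=\mathrm{diag}(1,\dots,1,1-g).$$

*A lower bound for $\Phi$.* Take $v=v_\theta$ from Lemma 8. Let $\mathcal I_1$ attain $H(v)$. Let $P_1$ be an orthonormal basis of the range of $U_{\mathcal I_1,:}X(v)$, padded with zeros. Then
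$$U^*P_1=(X(v)+v\zeta^*)B,\qquad|\det B|=H(v).$$
The matrix $P_1$ depends only on $UX(v)$. Given $UX(v)$, the vector $Uv$ is uniform on the unit sphere of its orthogonal complement. So $|P_1^*Uv|=O_{\mathbb P}(N^{-1/2})$.

Lemma 3 gives $\|B\|=O_{\mathbb P}(\sqrt{L/N})$. With item 1 of Lemma 8, this gives $\|B^{-1}\|=O_{\mathbb P}(\sqrt{N/L})$. Hence $|\zeta|=O_{\mathbb P}(L^{-1/2})$.

Construct $Q_1$ from $V$ in the same way. Since $\Sigma=I-gv_0v_0^*$,
$$\Phi\ge\log|\det(P_1^*AQ_1)|\ge\log\big(H(v_\theta)H'(v_\theta)\big)-O(g\theta^2)-O_{\mathbb P}(1/L).$$
Here $g\theta^2\le c_1\kappa$ and $1/L=\kappa/\sqrt n$. By symmetry, $H'(v_\theta)\ge H'(v_0)$ with probability at least $1/2$, independently of $U$. So, for small $c_1$ and large $n$, with probability at least $c_0/3$,
$$\Phi\ge\log\big(H(v_0)H'(v_0)\big)+c_0\kappa/2.\tag{15}$$

*The selected subspaces must be tilted.* Let $v_P,v_Q$ be unit normals to the ranges of $U^*P$ and $V^*Q$. Since $\|\Sigma\|=1$, we have $\Phi\le\log(H(v_P)H'(v_Q))$.

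Suppose both normals make angles with $v_0$ whose sines are at most $\varphi$. Then item 2 of Lemma 8 gives
$$\Phi\le\log\big(H(v_0)H'(v_0)\big)+O_{\mathbb P}(c_1\kappa).$$
Compare this with (15). For small $c_1$, with probability at least $c_0/4$, one of the two sines exceeds $\varphi$. By symmetry of the remaining argument, suppose it is the one for $v_Q$.

The columns of the cross approximation are orthogonal to $U\Sigma^{-1}v_Q$. Since $\tau=1-g$,
$$\|F\|_F^2\ge\frac1{|\Sigma^{-1}v_Q|^2}\ge\frac{\tau^2}{1-\varphi^2(1-\tau^2)}\ge(1+g\varphi^2)\tau^2=(1+c_1^3\kappa)\tau^2 .$$
As $\|F\|_F\ge\tau$ always, the assertion follows. ∎

### 4.2. A large gap does not remove the error

*Proof of Theorem 2, item 2.* Take $\Sigma=\mathrm{diag}(1,\dots,1,\tau)$ and let $\tau\to0$. Write $U=[U_1\;\;u]$ and $V=[V_1\;\;v]$.

At $\tau=0$ the maximizing sets $\mathcal I,\mathcal J$ are almost surely unique, and they do not depend on $u,v$. They remain the maximizers for small $\tau$. The projectors then differ by $O(\tau)$ from their limits $\Pi_0,\Pi_0'$.

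We have $F=(I-\Pi)A(I-\Pi')$, and the contribution of $A_r$ to this product is $O(\tau^2)$. Therefore
$$F/\tau\to(I-\Pi_0)uv^*(I-\Pi_0') .$$
Put $\hat U=(U_1)_{\mathcal I,:}$. The squared Frobenius norm of the limit is at least $1+|\hat U^+u_{\mathcal I}|^2$.

Given $U_1$, the vector $u$ is uniform on the unit sphere of the orthogonal complement of $U_1$. On that complement, the map $u\mapsto\hat U^+u_{\mathcal I}$ has $r$ squared singular values, namely the eigenvalues of $(\hat U^*\hat U)^{-1}-I$.

By Lemma 3, $\|\hat U\|^2=O(L/N)$ with probability at least $1/2$. When $n/N$ is small, all these eigenvalues are then at least $cN/L$. Hence $|\hat U^+u_{\mathcal I}|^2\ge cr/L$ with probability at least $c$. Since $r\le L$, Fatou's lemma gives the claim for small $\tau$. ∎

## 5. Conclusion

For square complex matrices with random singular vectors, the maximum volume principle works in the Frobenius norm for every spectrum. At fixed rank, its error approaches that of the truncated SVD when either the submatrix or the matrix grows. The rate is $1/(\sqrt n\log(eN/n))$. This is better than the conjectured rate for small submatrices and worse for large ones. In the latter case the loss comes from singular values whose relative gap is of order $n^{-1/2}$.

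Some questions remain open. We have not optimized the power of $r$, so for $m=n=r$ inequality (1) is proved only when $\log N$ exceeds a polynomial in $r$. For $r\ge2$, our upper and lower bounds do not match in the range $1\ll n\ll\ell^2$. Finally, the theorems concern exact maximizers. They do not cover the submatrices returned by the local search algorithms of [1].

## Appendix

### A.1. Proof of Lemma 3

*Item 1.* If $N/n$ is bounded by an absolute constant, the $n$ largest entries of any vector suffice, and we take $\mathcal G_1$ to be the whole probability space. So let $N/n$ be large.

Fix $V$ and a set of at most $3n$ columns. The vectors in question lie in a Haar distributed subspace of dimension $4n$. Represent it as the range of a standard complex Gaussian matrix $G$ of size $N\times4n$.

For a unit vector $z$, choose $x$ so that $\mathbb P(\operatorname{Re}(Gz)_i\ge x)=(n/N)^{1/4}$. Then $x^2\ge c\ell$. Half-spaces in $\mathbb R^{8n}$ have VC dimension $O(n)$. Thus the expected uniform deviation of their empirical frequencies from their probabilities is $O(\sqrt{n/N})$ [14, Section 8.3].

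By the bounded differences inequality, the deviation is at most $\frac12(n/N)^{1/4}$ except with probability $e^{-c\sqrt{Nn}}$. In that case $Gz$ has at least $n$ entries of modulus at least $x$, for every unit $z$. Also $\|G\|\le3\sqrt N$ except with probability $e^{-cN}$.

This proves the required property for one set of columns. There are at most $e^{3L}$ such sets, and $L/\sqrt{Nn}$ is small when $N/n$ is large. A union bound gives both probability estimates.

*Item 2.* For a fixed unit vector $a$, the vector $U^*a$ is uniform on the sphere. Concentration on the sphere gives, for $u\ge1$ and except with probability $2e^{-u}$,
$$|DU^*a|\le\frac{\|D\|_F+O(\sqrt u)\|D\|}{\sqrt N}.$$
Conditionally on $V$, we likewise have $|a^*UDV^*b|=O(\sqrt{u/N})\,|DV^*b|$, except with probability $2e^{-u}$.

Take a $1/4$-net of the unit sphere on each possible support. There are $e^{O(L)}$ choices of $D$ and of two net points. Choose $u$ to be a large multiple of $L$ and apply a union bound. Passing from the nets to all vectors costs a factor of at most $2$. ∎

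### A.2. Proof of Lemma 8

*Item 1.* Let $G$ be a standard complex Gaussian matrix of size $N\times r$. Then $H(v)^2$ is distributed as
$$H(G)^2=\max_{|\mathcal I|=n}\frac{\det(G_{\mathcal I,:}^*G_{\mathcal I,:})}{\det(G^*G)}.$$
The squared row norms $s_i$ are independent Gamma$(r)$ variables. Let $T$ be the sum of the $n$ largest of them. Then $\mathbb ET\asymp L$. The function $T$ is $\sqrt n$-Lipschitz in $(s_i)$, so the Poincaré inequality for the Gamma law gives $\mathbb E|T-\mathbb ET|^4=O(n^2)$.

By the arithmetic–geometric mean inequality, the numerator above is at most $(T/r)^r$. For the $n$ longest rows,
$$G_{\mathcal I,:}^*G_{\mathcal I,:}=(T/r)I+B,\qquad\operatorname{tr}B=0 .$$
The directions of the rows are independent of their lengths. Hence
$$\mathbb E\|B\|_F^2\le\mathbb E\sum_{i\in\mathcal I}s_i^2=O(n\ell^2).$$
So the logarithm of the maximal numerator is $r\log(T/r)+O_{\mathbb P}(1/n)$. The error is zero for $r=1$. Also,
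$$\log\det(G^*G/N)=N^{-1}\sum_is_i-r+O_{\mathbb P}(1/N).$$
These two formulas prove item 1.

*Item 2.* Fix $v$, and let $P_1$ be the basis associated with an optimal set $\mathcal I$, as in Section 4.1. Differentiating the volume gives
$$|\nabla H(v)|=O\big(\|U_{\mathcal I,:}\|^{r-1}|P_1^*Uv|\big).$$
The tail estimate in Appendix A.1 shows that every fixed moment norm of $\max_{\mathcal I}\|U_{\mathcal I,:}\|$ is $O(\sqrt{L/N})$. Conditioning on $UX(v)$ shows that every fixed moment norm of $|P_1^*Uv|$ is $O(N^{-1/2})$. Thus
$$\big(\mathbb E|\nabla H(v)|^{4r}\big)^{1/(4r)}=O\big((L/N)^{r/2}L^{-1/2}\big).$$
Use the chart $v\propto(z,1)$, $z\in\mathbb C^r$. By Morrey's inequality on the ball $|z|\le2\varphi$, with exponent $4r>2r$, the expected oscillation of $H$ on this ball is $O(\varphi(L/N)^{r/2}L^{-1/2})$. Dividing by $H(v_0)$ and using item 1 proves item 2.

*Item 3.* Put $\gamma=\mathbb ET/(rN)$ and $\xi(G)=T-\gamma\sum_is_i$. Linearizing the formulas from item 1, we obtain
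$$2\log H(G)=\mathrm{const}+\frac r{\mathbb ET}\,\xi(G)+O_{\mathbb P}(1/n).\tag{16}$$
For $r=1$ the error is $O_{\mathbb P}(1/L)$. In both cases it is negligible compared with $\kappa$ when $K_r$ is large.

Put $\theta_0=1/(2\sqrt\ell)$. Obtain $G'$ from $G$ by replacing its last column $g_r$ with $g_r\cos\theta_0+g'\sin\theta_0$, where $g'$ is an independent Gaussian column. The difference $\xi(G')-\xi(G)$ is symmetric. Its fourth moment is $O(n^2)$, since $\gamma^2N=O(L^2/N)=O(n)$.

We bound its variance from below. Let $s^*$ be the $n$-th largest of $N-1$ independent Gamma$(r)$ variables, and put
$$\psi(s)=\mathbb E(s-s^*)_+-\gamma s .$$
Up to a constant, the conditional mean of $\xi(G)$ given row $i$ is $\psi(s_i)$. The conditional means given different rows are uncorrelated, so
$$\operatorname{Var}\big(\xi(G')-\xi(G)\big)\ge N\,\mathbb E\big(\psi(s_1')-\psi(s_1)\big)^2 ,$$
where $s_1'$ is the squared norm of the first row of $G'$.

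Since $n\le N/2$, we have $\gamma\le1-c$. Choose $x$ with $\mathbb P(s_1\ge x)=n/(4N)$, so that $x\asymp\ell$. For large $n$,
$$\psi'(s)=\mathbb P(s^*\le s)-\gamma\ge c/2\qquad(s\ge x).$$
With probability at least $cn/N$, we have $s_1\in[x,x+1]$ and $|G_{1r}|^2\ge s_1/r$. On this event,
$$s_1'-s_1\ge-|G_{1r}|^2\sin^2\theta_0+\sin(2\theta_0)\operatorname{Re}(\overline{G_{1r}}\,g_1').$$
The first term is $O(1)$. The second is a centered Gaussian variable whose variance is bounded below by a positive constant. So $s_1'\ge s_1+1$ with conditional probability at least $c$. The variance is therefore at least $cn$.

The Paley–Zygmund inequality and symmetry give $\xi(G')-\xi(G)\ge c\sqrt n$ with probability at least $c$. By (16), $\log(H(G')/H(G))\ge c\kappa$ with probability at least $c$.

Finally, the ranges of $G$ and $G'$ intersect in a subspace of dimension $r-1$, and their joint law is unitarily invariant. So they are distributed as the ranges of $UX(v_0)$ and $UX(v_\theta)$, with a random angle $\theta$ independent of $U$. By the law of large numbers, $\theta\le2\theta_0$ with probability tending to one as $N\to\infty$, uniformly in $\theta_0$. Hence some deterministic $\theta\le\ell^{-1/2}$ has the required property. ∎
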